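# Critical Perturbation Sizes for Layer-Wise Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sharpness-aware minimization saves computation by perturbing only the $k$ layers with the largest gradient norms. Lee's convergence theorem for this method requires a perturbation size $r\le 1/(2\beta)$, where $\beta$ is the smoothness of the whole model, and leaves an error floor of order $\beta^2r^2\sigma^2/b$. We improve both parts for the same iteration. Let $\gamma\le\beta$ be the smoothness measured on $k$ layers at a time. For a model with $L$ layers, it can be as small as $\beta k/L$. We prove a guarantee for $r$ up to order $(\beta\gamma)^{-1/2}$. In Lee's range of $r$, we lower the floor to order $\beta\gamma r^2\sigma^2/b$, apart from a logarithmic factor for very small batches. We also show that the choice of layers matters: the critical size is of order $\beta^{-1}$ for arbitrary selection, $(\beta\gamma)^{-1/2}$ for top-$k$ selection, and $(\beta\gamma^2)^{-1/3}$ for a fixed set of layers. Explicit examples match all three thresholds and the order $\beta\gamma r^2\sigma^2/b$.

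## 1 Introduction

Sharpness-aware minimization (SAM) [8] takes an ascent step before each descent step. This acts as a penalty on the gradient norm [21] and often helps generalization, but it needs a second gradient at every iteration.

Lee [13] reduced this cost by restricting the ascent step to the $k$ layers whose latest gradients are largest. For $\beta$-smooth sample losses, variance $\sigma^2$, batch size $b$, and step size $\eta$ and perturbation size $r$ both at most $1/(2\beta)$, Theorem 1 of [13] states

$$
A_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le \frac{4(f(w_0)-\mathbb Ef(w_T))}{\eta T}+4(\eta\beta+\beta^2r^2)\frac{\sigma^2}{b}. \tag{1}
$$

This bound does not improve when fewer layers are perturbed, and it does not distinguish top-$k$ selection from any other rule. Since $r$ sets the strength of the penalty, it is natural to ask whether a partial perturbation tolerates a larger $r$.

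In this paper, we determine how much larger $r$ can be. The answer depends on the selection rule and on a restricted smoothness constant $\gamma\le\beta$, defined in (3). Table 1 gives the results. Here convergence means an $O(1/T)$ bound on $A_T$ plus terms proportional to $\sigma^2/b$. Failure means that the gradient stays bounded away from zero even without noise.

| Selection rule | Converges for | Can fail, at any step size, for |
|---|---|---|
| Arbitrary | $r<\beta^{-1}$ | $r\ge C\beta^{-1}$ |
| Top-$k$, as in [13] | $r\le\frac1{20}(\beta\gamma)^{-1/2}$ | $r\ge C(\beta\gamma)^{-1/2}$ |
| Fixed set | $r\le\frac14(\beta\gamma^2)^{-1/3}$ | $r\ge C(\beta\gamma^2)^{-1/3}$ |

*Table 1: Critical perturbation sizes. $C$ is an absolute constant.*

Substituting $\gamma$ for $\beta$ in the usual proof does not give these results. A perturbation $u$ of $k$ layers can still change the full gradient by about $\beta\|u\|$, so for $r\gg1/\beta$ the update can increase the loss. We use a different potential and show that it controls the gradient of the original loss. A separate interpolation argument replaces $\beta^2r^2$ in (1) by essentially $\beta\gamma r^2$, for every selection rule.

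## 2 Related Work

Andriushchenko and Flammarion [3] analyzed SAM with an unnormalized ascent step, and Lee [13] adapted their argument to layer-wise perturbations. Khanh et al. [11] treated this step as a relative gradient error. Oikonomou and Loizou relaxed the noise assumptions [17] and later rescaled the perturbation to handle generalized smoothness [18]. Adly and Le [1] proved deterministic convergence for $\beta r<1$ and showed that this condition is necessary when the whole model is perturbed with step size $1/\beta$. Si and Yun [19] established error floors for normalized SAM. The nonconvex guarantees for the unnormalized step in these works all keep $r$ within the inverse curvature of the whole model.

Du et al. [7] and Mi et al. [14] perturbed subsets of the parameters. Mueller et al. [15] perturbed only the normalization layers, which is an instance of the fixed rule. Cheng et al. [4] sampled layers with a bandit algorithm and recovered the usual rate of SAM. To our knowledge, the dependence of the admissible perturbation size on the selection rule has not been determined before.

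Our proofs use several known tools. Sinha et al. [20] studied quadratically penalized adversarial losses. Davis and Drusvyatskiy [6] used the Moreau envelope as a potential for weakly convex problems, and Jin et al. [9] extended their argument to approximate inner maximization. Inequality (10) below is a version of that extension. Nutini et al. [16] and Karimireddy et al. [10] analyzed greedy coordinate selection in norms adapted to the rule. The descent step in Theorem 1 is standard for biased SGD [2], and Lemma A.1 is Landau's inequality [12].

## 3 Layer-Wise Perturbation under Restricted Smoothness

### 3.1 Problem Setting

Let $f=\frac1N\sum_{i=1}^N\ell_i$ be the training loss of a model with $L$ layers, and suppose that $\Delta=f(w_0)-\inf f$ is finite. For a set $S$ of layers, let $P_S$ be the projection onto their parameters. We write $\|\cdot\|$ for the Euclidean norm and set

$$\|v\|_{(k)}=\max_{|S|=k}\|P_Sv\|.$$

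A mini-batch $I_t$ consists of $b$ independent uniform indices, and $\ell_{I_t}$ is its average loss.

### 3.2 Layer Selection Rules

Given $\eta,r>0$ and a set $S_t$ of $k$ layers, the iteration is

$$
d_t=\nabla\ell_{I_t}\big(w_t+rP_{S_t}\nabla\ell_{I_t}(w_t)\big),\qquad w_{t+1}=w_t-\eta d_t. \tag{2}
$$

This is the iteration analyzed in the appendix of [13]: the mixing weight $\alpha$ of that paper is $1$, and both gradients use the same batch. We consider three rules.

- **Arbitrary.** The set $S_t$ is chosen in any way before $I_t$ is drawn.
- **Top-$k$.** The set $S_0$ is given, and $S_{t+1}$ maximizes $\|P_Sd_t\|$. This is the rule in Algorithm 1 of [13].
- **Fixed.** $S_t=S_0$ for all $t$.

### 3.3 Convergence Analysis

**Assumption 1.** *(Bounded variance): $\frac1N\sum_i\|\nabla\ell_i(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.*

**Assumption 2.** *($\beta$-smoothness): Each $\nabla\ell_i$ is $\beta$-Lipschitz.*

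Let $\gamma\in(0,\beta]$ be any constant such that

$$
\|\nabla\ell_i(w+u)-\nabla\ell_i(w)\|_{(k)}\le\gamma\|u\| \tag{3}
$$

for all $i$, all $w$, and all $u$ supported on at most $k$ layers. For twice differentiable losses, $\gamma$ bounds each Hessian submatrix formed by $k$ layers of rows and $k$ layers of columns.

Condition (3) excludes no loss, since $\gamma=\beta$ is always valid. The smallest valid constants satisfy $\beta/\lceil L/k\rceil\le\gamma\le\beta$, as one sees by splitting the layers into groups of size at most $k$. For example, $\frac{\beta}{2L}(\sum_j w_j)^2$ with scalar layers has $\gamma=\beta k/L$.

We use the notation

$$
s^2=\frac{\sigma^2}{b},\qquad K=1+\beta r,\qquad \Lambda=1+\frac{3+\log_2(b/(\gamma r))}{\sqrt b},\qquad B^2=\min\{\beta^2,\,2\Lambda^2\beta\gamma\}\,r^2s^2 .
$$

The first theorem lowers the error floor.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta\le1/\beta$ and $r<1/\beta$. For every selection rule,*

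$$
A_T\le\frac1{1-\beta r}\Big(\frac{2\Delta}{\eta T}+\eta\beta K^2s^2\Big)+\frac{B^2}{(1-\beta r)^2}, \tag{4}
$$

*and also*

$$
A_T\le\frac1{1-\beta^2r^2}\Big(\frac{2\Delta}{\eta T}+\eta\beta K^2s^2+\beta^2r^2s^2\Big). \tag{5}
$$

*In both bounds, $\Delta$ may be replaced by $f(w_0)-\mathbb Ef(w_T)$.*

The second theorem goes beyond $r=1/\beta$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\eta\le1/(1000\beta K^2)$. Suppose that one of the following holds.*

*(a) The rule is top-$k$ and $r\le\frac1{20}(\beta\gamma)^{-1/2}$. In this case set $B_*=22\beta rs$.*

*(b) The rule is fixed and $r\le\frac14(\beta\gamma^2)^{-1/3}$. In this case set $B_*=B$.*

*Then*

$$
A_T\le4K^2\Big(\frac{6\Delta}{\eta T}+40\eta\beta K^2s^2+4B_*^2\Big). \tag{6}
$$

*The average of $\mathbb E\|\nabla f(w_t)\|_{(k)}^2$ satisfies the same bound with the leading factor $4K^2$ replaced by $4$.*

All proofs are in the Appendix.

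**Remark 1.** (Error Floor) For $r\le1/(2\beta)$, bound (5) gives (1) with constants $8/3$, $3$ and $4/3$ in place of $4$. Bound (4) gives a floor of at most $8\Lambda^2\beta\gamma r^2\sigma^2/b$. Since $\Lambda=O(1)$ once $b\ge\log_2^2(1/(\gamma r))$, this is smaller than the floor in (1) by a factor of order $\beta/\gamma$, which can be as large as $L/k$.

**Remark 2.** (Finite Horizon) Take $\eta=1/(\beta\sqrt T)$ and any $r\le1/(2\beta)$ with $\Lambda r\le(\beta\gamma)^{-1/2}T^{-1/4}$. Then (4) gives $A_T=O((\beta\Delta+s^2)/\sqrt T)$. The corresponding choice in [13] is $r=\beta^{-1}T^{-1/4}$. At any constant $r$ and $\eta$ allowed by Theorem 2, we obtain $A_T=O(1/T+\sigma^2/b)$.

## 4 Worst-Case Evaluation

We now show that the three ranges of $r$ are optimal up to absolute constants.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $0<\gamma\le\beta$ and $\eta>0$. In each case below, there are a $\beta$-smooth loss, bounded below and satisfying (3), and an initial point for which the noiseless iteration has $\inf_t\|\nabla f(w_t)\|>0$.*

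*(a) $r\ge C/\beta$, with a suitable periodic schedule of two sets of layers.*

*(b) $r\ge C(\beta\gamma)^{-1/2}$, with the top-$k$ rule. No ties occur in the selection.*

*(c) $r\ge C(\beta\gamma^2)^{-1/3}$, with the fixed rule.*

For $r\le 1/(2\beta)$, the floor in (4) is also optimal up to the factor $\Lambda^2$.

**Theorem 4.** *Let $k,b\ge1$, $0<\gamma\le\beta$ and $r,\sigma>0$. There are two sample losses satisfying Assumptions 1 and 2 and (3), with $f$ convex and bounded below, and an initial point such that both the top-$k$ and the fixed rule give*

$$\liminf_{T\to\infty}A_T\ge\frac{\beta\gamma r^2\sigma^2}{600^2\,b}$$

*for all sufficiently small $\eta$.*

**Remark 3.** (Number of Layers) Theorem 3(b) uses $O(k\beta/\gamma)$ layers, the smallest order at which the ratio $\beta/\gamma$ can occur. Parts (a) and (c) use $O(k(\beta/\gamma)^2)$ layers. In Theorem 4, the number also depends on $r$ and $b$.

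**Remark 4.** (Choice of Layers) Lee [13] concluded from (1) that convergence places no constraint on which layers are perturbed. Theorem 1 confirms this for $r<1/\beta$. For $C/\beta\le r\le\frac1{20}(\beta\gamma)^{-1/2}$, however, a periodic schedule can fail on a loss on which top-$k$ selection converges with the same small step size.

## 5 Conclusion

When curvature is spread over many layers, perturbing a few of them permits a larger perturbation size and causes a smaller error floor. We determined the order of the critical size for three selection rules, and the order of the floor up to a small-batch logarithm. When $\gamma$ is comparable to $\beta$, the gains are only constant factors, and the lower bounds show that this is unavoidable. We do not claim that the powers of $K$ or the noise terms in (6) are optimal for $r\gg1/\beta$, and we have not measured $\gamma$ on trained networks.

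## A Appendix

Write $\mathbb E_t$ for expectation given the past and $S_t$, and set

$$
g_t=\nabla f(w_t),\qquad \xi_t=\nabla\ell_{I_t}(w_t)-g_t,\qquad \bar d_t=\nabla f(w_t+rP_{S_t}g_t).
$$

Then $\mathbb E_t\|\xi_t\|^2\le s^2$. Let $\ell$ be any average of sample losses, and let $u$ be supported on $k$ layers. By (3), the derivative of $a\mapsto\ell(x+au)$ is $\gamma\|u\|^2$-Lipschitz. Hence

$$
|\ell(x+u)-\ell(x)-\langle\nabla\ell(x),u\rangle|\le\tfrac\gamma2\|u\|^2,\qquad
|\ell(x+2u)-2\ell(x+u)+\ell(x)|\le\gamma\|u\|^2. \tag{7}
$$

### A.1 Proof of Theorem 1

**Lemma A.1.** *If $D$ is $M$-smooth and $|D|\le a$ everywhere, then $\|\nabla D\|^2\le2aM$.*

*Proof.* We have $2a\ge D(x+h)-D(x-h)\ge2\langle\nabla D(x),h\rangle-M\|h\|^2$. Take $h=\nabla D(x)/M$. ∎

The perturbed point depends on the batch, so the second gradient need not be unbiased there. The next lemma accounts for this dependence.

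**Lemma A.2.** *If $\gamma r\le1$, then $\mathbb E_t\|d_t-\bar d_t\|^2\le K^2s^2$ and $\|\mathbb E_td_t-\bar d_t\|\le B$.*

*Proof.* We may assume $\sigma>0$. Drop the index $t$, and put $P=P_S$ and $z=w+rPg$. Then

$$d-\bar d=[\nabla\ell_I(z+rP\xi)-\nabla\ell_I(z)]+[\nabla\ell_I(z)-\nabla f(z)].$$

The two brackets have $L^2$ norms at most $\beta rs$ and $s$, and the second has mean zero. This proves the first claim and bounds the bias by $\beta rs$. It remains to bound the bias by $\Lambda\sqrt{2\beta\gamma}\,rs$.

Define the fixed vectors $h_i=\frac rbP(\nabla\ell_i(w)-g)$. For uniform $i$, they satisfy $\mathbb Eh_i=0$ and $\mathbb E\|h_i\|^2\le\tau^2$, where $\tau=r\sigma/b$. Write $I=(i_1,\dots,i_b)$ and $H=\sum_{j\ge2}h_{i_j}$. By symmetry,

$$\mathbb Ed=\mathbb E\nabla\ell_{i_1}(z+H+h_{i_1}),$$

and $H$ is independent of $i_1$.

The function $x\mapsto\mathbb Ef(x+H)-f(x)$ is $2\beta$-smooth. By (7), its absolute value is at most $\gamma r^2s^2/2$. Lemma A.1 gives

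$$\|\mathbb E\nabla f(z+H)-\nabla f(z)\|\le\sqrt{2\beta\gamma}\,rs. \tag{8}$$

For $a\ge1$, let $D_a(x)=a^{-1}\mathbb E_i[\ell_i(x+ah_i)-\ell_i(x)]$. The function

$$D_{2a}(x)-D_a(x)=\frac1{2a}\mathbb E_i[\ell_i(x+2ah_i)-2\ell_i(x+ah_i)+\ell_i(x)]$$

is $(2\beta/a)$-smooth and, by (7), bounded by $\gamma a\tau^2/2$. Thus $\|\nabla D_{2a}-\nabla D_a\|\le\sqrt{2\beta\gamma}\,\tau$.

The function $D_a$ is also $(2\beta/a)$-smooth. Since $\mathbb E\langle\nabla\ell_i(x),h_i\rangle=\mathbb E\langle\nabla\ell_i(x)-\nabla f(x),h_i\rangle$, we have $|D_a|\le\sigma\tau+\gamma a\tau^2/2$. Take $a=2^J$ with $J=\lceil\log_2(b/(\gamma r))\rceil$. Then $\sigma\tau\le\gamma a\tau^2$, so $\|\nabla D_a\|\le\sqrt{6\beta\gamma}\,\tau$. Summing over the $J$ doublings gives, for every $x$,

$$\|\mathbb E_i\nabla\ell_i(x+h_i)-\nabla f(x)\|=\|\nabla D_1(x)\|\le(J+\sqrt3)\sqrt{2\beta\gamma}\,\tau\le(\Lambda-1)\sqrt{2\beta\gamma}\,rs.$$

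Apply this at $x=z+H$, average over $H$, and add (8). ∎

*Proof of Theorem 1.* Let $m_t=\mathbb E_td_t$ and $\rho=\beta r$. By Lemma A.2, $\mathbb E_t\|d_t\|^2\le\|m_t\|^2+K^2s^2$. Smoothness, the identity $2\langle g,m\rangle=\|g\|^2+\|m\|^2-\|m-g\|^2$, and $\eta\beta\le1$ give

$$\mathbb E_tf(w_{t+1})\le f(w_t)-\frac\eta2\|g_t\|^2+\frac\eta2\|m_t-g_t\|^2+\frac{\beta\eta^2}2K^2s^2.$$

We bound the third term in two ways:

$$\|m_t-g_t\|^2\le(\rho\|g_t\|+B)^2\le\rho\|g_t\|^2+\frac{B^2}{1-\rho},$$

$$\|m_t-g_t\|^2\le\mathbb E_t\|d_t-\nabla\ell_{I_t}(w_t)\|^2\le\rho^2(\|g_t\|^2+s^2).$$

Taking expectations and summing over $t$ gives (4) and (5), respectively. ∎

### A.2 Proof of Theorem 2

In both cases $\varepsilon:=\gamma r\le1/4$. Let $\mathcal S$ be the family of all sets of $k$ layers in case (a), and let $\mathcal S=\{S_0\}$ in case (b). Define

$$
\phi(w,u)=f(w+u)-\frac{\|u\|^2}{2r},\qquad \Phi_S(w)=\max_{u=P_Su}\phi(w,u),\qquad \Phi=\max_{S\in\mathcal S}\Phi_S .
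$$

The problem defining $\Phi_S$ is strongly concave. Its maximizer $u_S(w)$ is the fixed point of the $\varepsilon$-contraction $u\mapsto rP_S\nabla f(w+u)$. It is therefore continuous in $w$, and $\|u_S(w)\|\le\frac43r\|\nabla f(w)\|_{(k)}$. By Danskin's formula [5], $\Phi_S$ is $C^1$ with $\nabla\Phi_S(w)=\nabla f(w+u_S(w))$.

The function $\Phi+\frac\beta2\|\cdot\|^2$ is a supremum of convex functions, so it is convex. Our potential is

$$M(w)=\min_z\{\Phi(z)+2\beta\|z-w\|^2\}.$$

Denote its unique minimizer by $\hat z$, and put $p=w-\hat z$ and $v=v(w)=4\beta p$.

Let $G=\|\nabla f(w)\|_{(k)}$. Maximizing the upper bound from (7) gives

$$f(w)\le\Phi(w)\le f(w)+\frac{rG^2}{2(1-\varepsilon)}. \tag{9}$$

Applying (7) with $u=-P_S\nabla f(w)/\gamma$ gives $G^2\le2\gamma(f(w)-\inf f)$. Consequently $\Phi(w_0)-f(w_0)\le\Delta/3$ and $M(w_0)-\inf M\le4\Delta/3$.

The first lemma shows that $v$ controls the gradient of $f$.

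**Lemma A.3.** *For every $w$ and $S\in\mathcal S$,*

$$\|u_S(\hat z)\|\le2r\|v\|,\qquad G\le2\|v\|,\qquad\|\nabla f(w)\|\le2K\|v\|,\qquad\|\nabla f(w+rP_S\nabla f(w))\|\le4K\|v\|.$$

*Proof.* By first-order optimality for a finite maximum of $C^1$ functions, $v$ is a convex combination of the vectors $\nabla f(\hat z+u_S(\hat z))$. With $\hat G=\|\nabla f(\hat z)\|_{(k)}$, condition (3) yields

$$\|v-\nabla f(\hat z)\|_{(k)}\le\tfrac43\gamma r\hat G\le\hat G/3.$$

Hence $\hat G\le\frac32\|v\|$, which proves the first claim. The second follows from $\|\nabla f(w)-\nabla f(\hat z)\|\le\|v\|/4$.

Smoothness and the first claim give $\|v-\nabla f(\hat z)\|\le2\beta r\|v\|$. Thus $\|\nabla f(w)\|\le(\frac54+2\beta r)\|v\|$, which proves the third claim. The perturbation adds at most $\beta rG\le2\beta r\|v\|$, which proves the fourth. ∎

In the next two lemmas, $S\in\mathcal S$, $\bar u=rP_S\nabla f(w)$ and $\bar d=\nabla f(w+\bar u)$.

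**Lemma A.4.** *Let $a=\|P_S\nabla f(w)\|$ and $\delta=\Phi(w)-\phi(w,\bar u)$. Then*

$$\langle\bar d,v\rangle\ge\tfrac34\|v\|^2-4\beta\delta. \tag{10}$$

*Moreover, $\delta\le\Phi(w)-f(w)$ and $\delta\le5\gamma r^2\|v\|^2+2r\|v\|(G-a)$.*

*Proof.* By smoothness,

$$\Phi(\hat z)\ge\phi(\hat z,\bar u)\ge\Phi(w)-\delta-\langle\bar d,p\rangle-\tfrac\beta2\|p\|^2.$$

The objective defining $M(w)$ is $3\beta$-strongly convex, so $\Phi(w)\ge\Phi(\hat z)+\frac72\beta\|p\|^2$. Adding the two inequalities and multiplying by $4\beta$ proves (10).

By (7), $\phi(w,\bar u)\ge f(w)+\frac r2(1-\varepsilon)a^2$. This gives the first bound on $\delta$. Together with (9), it also gives

$$\delta\le\frac r2\Big[\frac{\varepsilon(2-\varepsilon)}{1-\varepsilon}G^2+(1-\varepsilon)(G^2-a^2)\Big]\le\tfrac76r\varepsilon G^2+rG(G-a).$$

Now use $G\le2\|v\|$. ∎

For a fixed set, the error is of second order in $\gamma$.

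**Lemma A.5.** *If $\mathcal S=\{S\}$, then $\langle\bar d,v\rangle\ge(\frac34-8\beta\gamma^2r^3)\|v\|^2$.*

*Proof.* Put $\hat u=u_S(\hat z)$, so that $v=\nabla f(\hat z+\hat u)$ and $\hat u=rP_Sv$. Smoothness gives

$$\langle\bar d,p\rangle\ge f(w+\bar u)-f(\hat z+\bar u)-\tfrac\beta2\|p\|^2,\qquad
-\langle v,p\rangle\ge f(\hat z+\hat u)-f(w+\hat u)-\tfrac\beta2\|p\|^2.$$

Therefore $\langle\bar d-v,p\rangle\ge Q-\beta\|p\|^2$, where

$$Q=[f(w+\bar u)-f(w+\hat u)]-[f(\hat z+\bar u)-f(\hat z+\hat u)].$$

Let $h=\bar u-\hat u=rP_S(\nabla f(w)-v)$. The segment from $\hat u$ to $\bar u$ is supported on $S$. By Lemma A.3, it lies in the ball of radius $2r\|v\|$. Integrating along it and using (3), the first bracket is at least $\langle\nabla f(w),h\rangle-2\gamma r\|v\|\|h\|$. By (7), the second is at most $\langle v,h\rangle+\frac\gamma2\|h\|^2$. Since $\langle\nabla f(w)-v,h\rangle=\|h\|^2/r$,

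$$Q\ge\frac{\|h\|^2}{2r}-2\gamma r\|v\|\|h\|\ge-2\gamma^2r^3\|v\|^2.$$

Multiplying the inequality for $\langle\bar d-v,p\rangle$ by $4\beta$ completes the proof. ∎

*Proof of Theorem 2.* For a random sequence $X$, write $[\![X]\!]=(\frac1T\sum_{t<T}\mathbb E\|X_t\|^2)^{1/2}$. Let $v_t=v(w_t)$ and $V=[\![v]\!]$, which is finite. Lemmas A.2 and A.3 give $[\![d]\!]\le K(4V+s)$.

Using the minimizer for $M(w_t)$ as a candidate for $M(w_{t+1})$, we obtain

$$M(w_{t+1})\le M(w_t)-\eta\langle v_t,d_t\rangle+2\beta\eta^2\|d_t\|^2.$$

Sum over $t$, and use Lemma A.2 and $(4V+s)^2\le20V^2+5s^2$. This gives

$$
W:=\frac1T\sum_{t<T}\mathbb E\langle v_t,\bar d_t\rangle\le\frac{4\Delta}{3\eta T}+BV+0.04V^2+10\eta\beta K^2s^2. \tag{11}
$$

In case (b), Lemma A.5 gives $W\ge\frac58V^2$.

In case (a), we must account for selection from an old, noisy, perturbed gradient. Set $e_0=0$ and $e_t=\|d_{t-1}-g_t\|_{(k)}$ for $t\ge1$. For $t\ge1$, the top-$k$ rule gives

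$$\|g_t\|_{(k)}\le\|P_{S_t}d_{t-1}\|+e_t\le\|P_{S_t}g_t\|+2e_t .$$

By (3) and smoothness,

$$e_t\le\gamma r\big(\|g_{t-1}\|_{(k)}+\|\xi_{t-1}\|\big)+\|\xi_{t-1}\|+\beta\eta\|d_{t-1}\|.$$

Hence $[\![e]\!]\le2\gamma rV+\frac54s+\beta\eta K(4V+s)$. Apply Lemma A.4, with $\delta\le\Delta/3$ at $t=0$, and then the Cauchy–Schwarz inequality:

$$
\begin{aligned}
W&\ge\big(\tfrac34-20\beta\gamma r^2\big)V^2-16\beta rV[\![e]\!]-\frac{4\beta\Delta}{3T}\\
&\ge\big(\tfrac34-52\beta\gamma r^2-64\eta\beta K^2\big)V^2-21\beta rsV-\frac{4\beta\Delta}{3T}.
\end{aligned}
$$

The coefficient of $V^2$ is at least $0.556$.

Combine these lower bounds with (11), using $B\le\beta rs$ and $\eta\beta\le10^{-3}$. In both cases,

$$\tfrac12V^2\le\frac{3\Delta}{2\eta T}+10\eta\beta K^2s^2+B_*V.$$

Since $B_*V\le V^2/4+B_*^2$, we get $V^2\le6\Delta/(\eta T)+40\eta\beta K^2s^2+4B_*^2$. Lemma A.3 gives both conclusions. ∎

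### A.3 Proof of Theorem 3

**Embedding into layers.** We construct functions $F(x,y)$ of a few *narrow* variables $x=(x_1,\dots)$ and one *wide* variable $y$. Each variable may be a vector. Give every narrow variable its own group of $k$ layers, and let it equal their sum divided by $\sqrt k$. Give $y$ a group of $m\ge k$ layers, and let it equal their sum divided by $\sqrt m$.

This defines a linear map $E$ with $EE^\top=\mathrm{Id}$ and a loss $f(w)=F(Ew)$. The functions $f$ and $F$ have the same gradient norm and smoothness. Selecting the group of $x_j$ adds $r\nabla_{x_j}F$ to $x_j$, and the descent step for $f$ induces the descent step for $F$. A layer in that group has gradient $\nabla_{x_j}F/\sqrt k$, and a wide layer has gradient $\nabla_yF/\sqrt m$. We label the layers so that $S_0$ is the group we need first.

Suppose that $\nabla F$ is Lipschitz and that its Hessian blocks are bounded almost everywhere by $\beta_{xx},\beta_{xy},\beta_{yy}$. For a unit vector $u$ supported on $k$ layers, the narrow and wide parts of $Eu$ have norms at most $1$ and $\sqrt{k/m}$. Hence $f$ satisfies (3) whenever

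$$\beta_{xx}+2\sqrt{k/m}\,\beta_{xy}+(k/m)\beta_{yy}\le\gamma. \tag{12}$$

In particular, any $\beta$-smooth $F$ with $\beta_{xx}\le\gamma/4$ is admissible with $m=\lceil16k(\beta/\gamma)^2\rceil$.

**Truncating a quadratic.** Let $\omega_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a quadratic form $Q$, the function $Q(z)\,\omega_0(\epsilon\log(\|z\|/R_0))$ has compact support and equals $Q$ on the ball of radius $R_0$. Its Hessian is $\omega_0\nabla^2Q+O(\epsilon\|\nabla^2Q\|)$. Thus we can make $Q$ bounded, without changing it on a given ball, at an arbitrarily small cost in each Hessian block bound.

**Large steps.** If $\eta\ge2/\beta$, take $F=\beta y^2/2$ and $y_0=1$, and select only narrow groups. Then $y_{t+1}=(1-\eta\beta)y_t$, which proves (a) and (c). In those two parts we may therefore assume $\eta<2/\beta$.

Below, $\chi$ is a fixed smooth function that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Constants in $O(\cdot)$ are absolute.

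**Part (a).** Put $R=50$. We first treat $r=R$ and all $\eta$ below an absolute constant $\eta_0\le1/(2R)$.

Let $n=\lceil\pi/\eta\rceil$ and $\nu=\pi/(n\eta)\le1$. Set $D_t=1$ if $\sin(2\pi t/n)<0$, and $D_t=0$ otherwise. Each step of the recursion

$$y_{t+1}=y_t-\eta R\big[(1+D_t)y_t-\sin(\pi t/n)\big] \tag{13}$$

is a contraction that preserves $[-1,1]$. The recursion thus has a unique bounded solution on $\mathbb Z$. It satisfies $|y_t|\le1$ and $|y_{t+1}-y_t|\le3R\eta$. By uniqueness, $y_{t+n}=-y_t$. The sequence defined by $x_0=0$ and $x_{t+1}=x_t-\eta y_t$ is therefore $2n$-periodic.

Let $X$ be the piecewise cubic Hermite interpolant with $X(\eta t)=x_t$ and $X'(\eta t)=-y_t$. On each piece, $|X''|\le4|y_{t+1}-y_t|/\eta\le12R$, and $X$ and $X'$ are $O(1)$. Put $p(z)=X(z)+R\sin(\nu z)$.

On $[0,\infty)$, let $q'$ interpolate linearly the values

$$q'(\eta t)=-1+p'(\eta t)y_t=-1-y_t^2+R\nu\cos(\pi t/n)\,y_t.$$

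Continue $q'$ linearly to the value $0$ at $z=-1$, and by zero further left. Let $q$ be a primitive. Fix a smooth compactly supported function $\chi_1$ with $\chi_1(y)=y$ on $[-2,2]$, and define

$$F(x,y,z)=xy+\tfrac R2y^2-p(z)\chi_1(y)+q(z).$$

Here $x$ is narrow and $(y,z)$ is wide. Add a second narrow variable on which $F$ does not depend. Select the group of $x$ when $D_t=1$, and the other group when $D_t=0$.

At $(x_t,y_t,\eta t)$, the perturbed gradient is

$$\big(y_t,\ R(1+D_t)y_t-R\sin(\pi t/n),\ -1\big).$$

By (13), these points form an orbit. On this orbit $\partial_zF=-1$, so $\|\nabla F\|\ge1$.

We next show that $q$ is bounded below. Let $\bar y_t=\sin(\pi t/n)/(1+D_t)$ and $e_t=y_t-\bar y_t$. Then

$$|e_{t+1}|\le(1-\eta R)|e_t|+|\bar y_{t+1}-\bar y_t|.$$

The total variation of $\bar y$ over $2n$ steps is at most $6$. Hence the mean of $|e_t|$ over a period is at most $6/(2n\eta R)\le1/R$. The mean of $q'$ over a period is therefore at least

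$$-3+\frac{R\nu}{2n}\sum_{t=0}^{2n-1}\frac{\sin(2\pi t/n)}{2(1+D_t)}.$$

As $\eta\to0$, this tends to $-3+R/(4\pi)>0$. So $q$ is bounded below if $\eta_0$ is small enough.

Truncate $xy$, as a quadratic form in $(x,y)$, outside a ball containing these coordinates of the iterates and perturbed points. Now $F$ is bounded below and $\beta_0$-smooth for an absolute constant $\beta_0$, and $\beta_{xx}$ is as small as we wish.

For general $r\ge C/\beta$, construct $F$ for the step size $\eta R/r\le2R/C$ and use the loss $(R/r)F$. With parameters $(\eta,r)$, this loss has the same orbit. For large $C$, we have $2R/C\le\eta_0$ and $R\beta_0/r\le\beta$, and (12) applies. ∎

**Part (b).** Let $\nu=r\sqrt{\gamma/\beta}$. Put $j_t=1$ if $\eta t/\nu \bmod 2$ lies in $[0,1)$, and $j_t=2$ otherwise. Choose three smooth functions.

- The function $\psi$ is fixed and $2$-periodic, with $\psi'=-3$ on $[0,1]$.
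- The function $h$ is bounded below, with $h(a)=a$ for $a\ge0$ and $\sup|h''|$ arbitrarily small.
- The function $\theta$ has arbitrarily small $C^2$ norm and satisfies $\theta'(\eta t)=0$. Its values $\theta_t=\theta(\eta t)$ are positive when $j_{t+1}=1$ and negative otherwise. They satisfy $|\theta_t|<1$ and $2\eta\sum_t|\theta_t|<r/4$.

A sum of disjoint bumps with small, geometrically decreasing heights provides $\theta$. With narrow scalars $x_1,x_2$, a wide scalar $y$, and $z=x_1-x_2$, define

$$
F=h(x_1+x_2+2y)+\chi\big(\tfrac zr-1\big)\Big[\nu\psi\big(\tfrac y\nu\big)+z\theta(y)\Big]+\chi\big(\tfrac zr+1\big)\Big[\nu\psi\big(\tfrac y\nu-1\big)+z\theta(y)\Big].
$$

This function is bounded below. For small enough $h''$ and $\theta$,

$$(\beta_{xx},\beta_{xy},\beta_{yy})=O(1)\Big(\frac{\nu}{r^2},\frac1r,\frac1\nu\Big)=\frac{O(1)}{r\sqrt{\beta\gamma}}\,\big(\gamma,\sqrt{\beta\gamma},\beta\big).$$

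For large $C$, the function $F$ is therefore $\beta$-smooth, and (12) holds with $m=\lceil k\beta/\gamma\rceil$.

Start at the origin with group $1$ selected. We claim that at time $t$ the selected group is $j_t$ and

$$x_1+x_2=-2\eta t,\qquad y=\eta t,\qquad z=-2\eta\sum_{i<t}\theta_i.$$

Suppose this holds at time $t$. Since $|z|<r/4$, both cutoffs vanish nearby, and $\nabla F=(1,1,2)$. The perturbation moves $z$ by $+r$ if $j_t=1$ and by $-r$ if $j_t=2$. Near the perturbed point, the corresponding cutoff equals $1$. At that point, the corresponding value of $\psi'$ is $-3$. The perturbed gradient is thus

$$(1+\theta_t,\ 1-\theta_t,\ -1).$$

The layers of group $j_{t+1}$ have strictly the largest gradient norms, and the update gives the claim at time $t+1$. Hence $\|\nabla f(w_t)\|^2=6$ for all $t$. ∎

**Part (c).** Identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,a'\rangle=\operatorname{Re}(\bar aa')$. Let $\kappa=c_0\sqrt{\beta/r}$, where $c_0\le1$ is a small absolute constant. Since $\beta r\ge C$, taking $C$ large in terms of $c_0$ ensures $r\kappa\ge8$ and $\kappa\le\beta$. As $\eta\kappa<2$, there is an $\omega\in\mathbb C$ with $|\omega|=1$ such that $\Omega=(1-\omega)/\eta$ has modulus $\kappa$.

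For $|a|\le2$, put $c=a+r\kappa$ and $\mu=\operatorname{Im}(\Omega-\kappa a)$. Then $|c|\ge\frac34r\kappa\ge6$ and $|\mu|\le3\kappa$. The continuous map $a\mapsto(\kappa-\mathrm i\mu/\bar c)/\Omega$ therefore sends the disc $|a|\le2$ into itself. By Brouwer's theorem it has a fixed point $a$. With $q=\operatorname{Re}(\kappa c-\Omega)$, we obtain

$$\kappa-\mathrm i\mu/\bar c=\Omega a,\qquad\kappa c-q+\mathrm i\mu=\Omega. \tag{14}$$

For narrow $x\in\mathbb C$ and wide $y\in\mathbb C$, define

$$F(x,y)=\kappa\langle x,y\rangle-\tfrac q2|y|^2+\mu\langle\mathrm ix/c,\,y\rangle\,\chi(|x/c|-1)\,\chi(|y|-1).$$

Consider a point $(ay,y)$ with $|y|=1$. The last term vanishes nearby, because $|a/c|\le1/3$. So $\nabla_xF=\kappa y$, and the perturbed point is $(cy,y)$. Near this point both cutoffs equal $1$. By (14), the gradient there is

$$\big((\kappa-\mathrm i\mu/\bar c)y,\ (\kappa c-q+\mathrm i\mu)y\big)=\Omega\,(ay,y).$$

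Each step therefore multiplies the iterate by $1-\eta\Omega=\omega$. Along the orbit $\omega^t(a,1)$, we have $\|\nabla F\|\ge\kappa$.

Truncate the quadratic part outside a ball containing the orbit and its perturbed points. Then $F$ is bounded. Its smoothness constant is $O(r\kappa^2)=O(c_0^2\beta)$, and

$$\beta_{xx}=O\Big(\frac{\kappa}{|c|^2}\Big)=O\Big(\frac1{r^2\kappa}\Big)=O\Big(\frac{\gamma}{c_0\sqrt{\beta\gamma^2r^3}}\Big).$$

Choose $c_0$ so that $F$ is $\beta$-smooth, and then $C$ so that $\beta_{xx}\le\gamma/4$. Now (12) applies. ∎

### A.4 Proof of Theorem 4

Use the embedding of Section A.3 with a narrow scalar $x$ and a wide scalar $y$. Put $\beta'=\beta/3$, $\gamma'=\gamma/3$ and $\tau=rs$. In the coordinates $X=x/\tau$ and $Y=y\sqrt{\beta/\gamma}/\tau$, define

$$F=\gamma'\tau^2\,\Gamma(X,Y),\qquad\Gamma(X,Y)=\tfrac12(X^2+Y^2)+\tfrac18(1-\cos X)\sin Y.$$

The two sample losses are $F\pm\sigma x$, so Assumption 1 holds. We have

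$$\Gamma_{XX}\in[\tfrac78,\tfrac98],\qquad|\Gamma_{XY}|\le\tfrac18,\qquad\Gamma_{YY}\in[\tfrac34,\tfrac54].$$

Thus $F$ is convex, bounded below and $\beta$-smooth, and (12) holds for $m\ge k\beta/\gamma$. Take $m$ so large that also

$$\vartheta:=r\beta'k/m\le\tfrac1{200},\qquad\sqrt{\beta'\gamma'}\,\tau/\sqrt m<s/\sqrt{bk}. \tag{15}$$

Start at the origin with the narrow group selected. Let $\theta_t$ be the fraction of narrow layers that lie in $S_t$. Let $Z_t$ be the sum of the $b$ signs in the batch, divided by $\sqrt b$. The iteration becomes

$$
\begin{aligned}
\tilde X_t&=X_t+\theta_t\big(r\gamma'\Gamma_X(X_t,Y_t)+Z_t\big),&\qquad X_{t+1}&=X_t-\eta\big(\gamma'\Gamma_X(\tilde X_t,\tilde Y_t)+Z_t/r\big),\\
\tilde Y_t&=Y_t+(1-\theta_t)\vartheta\,\Gamma_Y(X_t,Y_t),& Y_{t+1}&=Y_t-\eta\beta'\,\Gamma_Y(\tilde X_t,\tilde Y_t).
\end{aligned}
$$

In this proof, constants in $O(\cdot)$ may depend on all parameters except $\eta$, $t$ and $T$.

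*The wide variable stays bounded.* We have $|\Gamma_Y(X,Y)-Y|\le\frac14$ everywhere. For $\eta\beta'(1+\vartheta)\le1$, induction gives $|Y_t|\le\frac14$. It follows that $|\tilde Y_t-Y_t|\le\vartheta/2$, $\cos\tilde Y_t\ge\frac78$ and $|\Gamma_Y(\tilde X_t,\tilde Y_t)|\le1$.

*The narrow variable stays small.* The value $\tilde Y_t$ does not depend on $Z_t$, and $Z_t$ is symmetric. Hence $a\mapsto\mathbb E_t\Gamma_X(a+\theta_tZ_t,\tilde Y_t)$ is odd, with derivative at least $\frac78$. The number $X_t+\theta_tr\gamma'\Gamma_X(X_t,Y_t)$ has the sign of $X_t$ and at least its magnitude. Therefore

$$\mathbb E_tX_{t+1}^2\le\big(1-\tfrac74\eta\gamma'\big)X_t^2+O(\eta^2)(1+X_t^2).$$

For small $\eta$, this gives $\sup_t\mathbb EX_t^2=O(\eta)$.

*The narrow group is selected often.* The fixed rule has $\theta_t=1$. For the top-$k$ rule, the event that $Z_t\ne0$ and $Z_tX_t\ge0$ has conditional probability at least $\frac14$. On this event, $\Gamma_X(\tilde X_t,\tilde Y_t)Z_t\ge0$. The $x$-component of the perturbed gradient then has magnitude at least $s|Z_t|\ge s/\sqrt b$. Its $y$-component has magnitude at most $\sqrt{\beta'\gamma'}\,\tau$. By (15), $\theta_{t+1}=1$. For both rules, then, $\mathbb P(\theta_t=1)\ge\frac14$.

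*The gradient is biased.* Since $\mathbb EZ_t^2=1$ and $\mathbb EZ_t^4\le3$, we have $\mathbb E(1-\cos Z_t)\ge\frac12-\frac3{24}=\frac38$. The variable $Z_t$ is independent of $\theta_t$, so $\mathbb E(1-\cos\tilde X_t)\ge\frac3{32}-O(\sqrt\eta)$. Using $\Gamma_Y(X_t,Y_t)\le Y_t+X_t^2/16$, we get

$$\mathbb E\Gamma_Y(\tilde X_t,\tilde Y_t)-\mathbb E\Gamma_Y(X_t,Y_t)\ge\frac7{64}\cdot\frac3{32}-\frac\vartheta2-O(\sqrt\eta)\ge\frac1{200}$$

for small $\eta$. Because $Y_t$ is bounded, the time average of $\mathbb E\Gamma_Y(\tilde X_t,\tilde Y_t)$ tends to zero. The time average of $\mathbb E\Gamma_Y(X_t,Y_t)$ therefore has upper limit at most $-1/200$. Finally, $\partial_yF=\sqrt{\beta'\gamma'}\,\tau\,\Gamma_Y$, and Jensen's inequality gives

$$\liminf_{T\to\infty}A_T\ge\frac{\beta'\gamma'\tau^2}{200^2}=\frac{\beta\gamma r^2\sigma^2}{600^2\,b}.$$

This proves the theorem. ∎
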